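# Minimizing Sharpness via Overlapping Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapping Local Decentralized SGD (OLDSGD) hides communication behind computation. It has the same average update and the same iteration complexity as Local DSGD (LDSGD). We ask whether the two methods also select the same minimizers, and show that they do not. For every connected network, we derive the small-step limit of both methods on a manifold of minimizers. Under label noise, OLDSGD penalizes every positive Hessian eigenvalue more strongly than LDSGD, and a negative mixing eigenvalue creates a logarithmic barrier on sharpness. If the smallest mixing eigenvalue is zero and the period is sufficiently long, OLDSGD follows the gradient flow of the *largest* Hessian eigenvalue, as sharpness-aware minimization does. This holds for any noise covariance that excites the top eigenvector. With step size $\alpha$ and period $\tau$, the sharpness at step $t$ of this descent is $\log(1/(\alpha^2t))/(\alpha\tau)$ to leading order, whatever the objective. A constant decrease can take only $\alpha^{-3/2-\eta}$ steps for any $\eta>0$, whereas LDSGD needs $\alpha^{-2+o(1)}$ steps to move at all. The exponent $3/2$ is optimal in this regime.

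## 1 Introduction

In decentralized training, $n$ agents exchange models with their neighbors in order to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F(x;\xi).$$

LDSGD [2] saves communication by mixing once every $\tau$ steps. OLDSGD, introduced by Zhou and Pu [1], also avoids waiting for messages: it mixes the models from the start of the round and then adds the local progress. Zhou and Pu prove that it matches the convergence rate of LDSGD and propose it as a direct replacement.

Their experiments contain an observation that this theory does not cover. In GPT2 finetuning with homogeneous data, OLDSGD reaches lower test perplexity than LDSGD *per iteration*, and the difference grows with $\tau$. Overparameterized objectives have many minimizers, and a bound on the gradient norm cannot distinguish among them. This suggests the question we study:

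> *Does overlapping change which minimizer the network selects?*

It does. Stale mixing corrects a disagreement that the local steps have already removed. In sharp directions this makes the agents oscillate against each other, and the oscillation moves their average toward flatter minimizers.

### 1.1 Related work

We first review overlapping methods and then work on implicit bias.

#### 1.1.1 Overlapping local methods

CoCoD-SGD [3], Overlap-Local-SGD [4], LOSCAR-SGD [5] and LACCO [6] overlap local steps with global aggregation, and OLDSGD does so on a graph. Their guarantees concern convergence rates. We know of no analysis of the minimizer that an overlapping method selects. Without local steps, it is classical that the consensus form of the update has a smaller stability region than the diffusion form [7].

#### 1.1.2 Implicit bias near a manifold of minimizers

SGD with label noise decreases the trace of the Hessian [8]. Li, Wang and Arora [9], building on Katzenberger [10], derive its limiting diffusion over $\alpha^{-2}$ steps. We use their limit map.

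The closest work is by Gu et al. [11, 12]. They derive the corresponding diffusion for Local SGD with blocking global averaging. Local steps amplify the drift of parallel SGD by a factor of up to $n$, and the time scale remains $\alpha^{-2}$.

Zhu et al. [13] observed that disagreement in decentralized SGD acts on the average model through third derivatives. Cao et al. [14] compare how quickly decentralized methods escape from minima. Wang and Johansson [15] analyze the variances of graph–Hessian modes and weaken consensus to obtain flatter solutions. Dimlioglu et al. [16] relate worker disagreement to sharp directions.

Oscillation along the top eigenvector is known to reduce the top eigenvalue in sharpness-aware minimization (SAM) [17] and at the edge of stability [18, 19]. Momentum can accelerate the label-noise drift [20]. In our setting each agent runs plain SGD with a vanishing step size, and the oscillation comes from the communication rule.

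### 1.2 Main contributions

- **Limit dynamics on every network.** We derive the limiting diffusion of OLDSGD and of LDSGD (Theorem 3.4). The diffusion of [11] is the blocking, complete-graph case.
- **An explicit regularizer.** Under label noise, LDSGD never weights a Hessian eigenvalue more than a single agent does. The OLDSGD weight is always larger than the LDSGD weight, and it can be unbounded (Corollary 3.5).
- **A different bias on a shorter time scale.** With long periods, OLDSGD descends the top eigenvalue polynomially faster than LDSGD moves, already with two agents (Theorem 3.7). We also determine where this regime ends (Proposition 3.8).

## 2 Algorithms

Let $X^t=[x_1^t,\dots,x_n^t]$. In round $r$, every agent takes $\tau$ SGD steps of size $\alpha$, leading from $X^{r\tau}$ to a matrix $\hat X$. The round ends with

$$
\text{LDSGD: } X^{(r+1)\tau}=\hat XW,\qquad
\text{OLDSGD: } X^{(r+1)\tau}=X^{r\tau}W+(\hat X-X^{r\tau}). \tag{1}
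$$

With $g_i^t=\nabla F(x_i^t;\xi_i^t)$, both methods satisfy [1]

$$\bar x^{t+1}=\bar x^t-\frac\alpha n\sum_{i=1}^n g_i^t\qquad\text{for all }t. \tag{2}$$

They differ in how they treat disagreement. Put $s=\alpha\tau$. Consider a direction of curvature $h$ and an eigenvalue $\lambda_k$ of $W$. To first order, one round multiplies the corresponding disagreement by $a_k(h)$ and adds $\beta_k$ times the accumulated noise, where

$$
\begin{aligned}
\text{LDSGD:}&\quad a_k(h)=\lambda_ke^{-sh}, &&\beta_k=\lambda_k,\\
\text{OLDSGD:}&\quad a_k(h)=e^{-sh}+\lambda_k-1, &&\beta_k=1.
\end{aligned}\tag{3}
$$

For example, if $\lambda_k=0$, LDSGD erases the disagreement. OLDSGD multiplies it by $-(1-e^{-sh})$, so the sharpest direction is the least damped.

## 3 Implicit Bias Analysis

### 3.1 Assumptions

**Assumption 3.1.** We have $n\ge2$, and $W$ is symmetric and doubly stochastic with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$.

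**Assumption 3.2.** The data are homogeneous, so $f_i=f\in C^\infty(\mathbb R^d)$. There is a smooth embedded manifold $\Gamma$ of local minimizers, of dimension less than $d$, with $\ker\nabla^2f(y)=T_y\Gamma$ for all $y\in\Gamma$. All agents start at the same point $y_0\in\Gamma$.

**Assumption 3.3.** The samples $\xi_i^t$ are i.i.d. and $\mathbb E\nabla F(x;\xi)=\nabla f(x)$. The map $\nabla F(\cdot;\xi)$ is $C^2$. It and its first two derivatives are bounded on compact sets, uniformly in $\xi$.

Let $\Phi(x)$ be the limit of the gradient flow of $f$ started at $x$. We use the following known facts [21, 9, 11]. The map $\Phi$ is smooth on a neighborhood of $\Gamma$, takes values in $\Gamma$, and satisfies

$$\partial\Phi(x)\nabla f(x)=0,\qquad \Phi(y)=y,\qquad \partial\Phi(y)=P(y)\quad(y\in\Gamma). \tag{4}$$

| Notation | Description |
|---|---|
| $H(x)$, $S(x)$ | Hessian of $f$ and its largest eigenvalue (the sharpness) |
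| $\Sigma(x)$ | Covariance of $\nabla F(x;\xi)$ |
| $P(y)$, $\nabla_\Gamma$ | Orthogonal projection onto $T_y\Gamma$, and $P\nabla$ |
| $\nabla^3f[M]$, $\partial^2\Phi[M]$ | Contraction of two derivative indices with a matrix $M$ |
| $g\circ M$ | $\sum_{j,l}g(h_j,h_l)\Pi_jM\Pi_l$, where $H=\sum_jh_j\Pi_j$ is the spectral decomposition |
| $\chi(z)$ | $(1-e^{-z})/z$ |
| $S_*$ | $\log(1/\lvert\lambda_n\rvert)/s$ for OLDSGD with $\lambda_n<0$, and $\infty$ otherwise |

*Table 1: Notation.*

All limits are taken as $\alpha\to0$ with $F$ and $W$ fixed. The symbol $\tilde O$ hides powers of $\log(1/\alpha)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\alpha^A)$ for every $A$.

### 3.2 Limit dynamics of OLDSGD

Let $C^t=\frac1n\sum_i(x_i^t-\bar x^t)(x_i^t-\bar x^t)^\top$. Taylor expansion gives

$$\frac1n\sum_i\nabla f(x_i^t)=\nabla f(\bar x^t)+\frac12\nabla^3f(\bar x^t)[C^t]+O\big(\max_i\|x_i^t-\bar x^t\|^3\big). \tag{5}$$

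By (4), the first term does not move $\Phi(\bar x^t)$ to first order. The main task is therefore to find the time average of $C^t$. We show that it is $\alpha\,\omega\circ\Sigma$, where

$$\omega(h,h')=\frac sn\sum_{k=2}^n\left[\frac{1-\chi(z)}{z}+\frac{\beta_k^2\,\chi(z)^2}{1-a_k(h)a_k(h')}\right],\qquad z=s(h+h'), \tag{6}$$

extended by continuity at $z=0$. The resulting drift is

$$b=\frac1{2n}\partial^2\Phi[\Sigma]-\frac12P\,\nabla^3f[\omega\circ\Sigma]. \tag{7}$$

**Theorem 3.4.** Let Assumptions 3.1–3.3 hold. Consider either method with $s=\alpha\tau$ fixed. Let $K\subset\Gamma\cap\{S<S_*\}$ be a compact set containing $y_0$, and let

$$dy=b(y)\,d\theta+n^{-1/2}P(y)\Sigma(y)^{1/2}\,dB_\theta,\qquad y(0)=y_0, \tag{8}$$

where $B$ is a standard Brownian motion. Let $\theta_K$ be the exit time of $y$ from $K$. For every $T>0$, the algorithm and (8) can be coupled so that

$$\max_{t:\ \alpha^2t\le T\wedge\theta_K}\ \max_i\|x_i^t-y(\alpha^2t)\|\to0\quad\text{in probability}.$$

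Without the second term of (7), equation (8) is the limit of parallel SGD, which stays on $\Gamma$ [9]. The second term is tangent to $\Gamma$, so (8) also stays on $\Gamma$.

For label noise, the limit is a gradient flow.

**Corollary 3.5.** Suppose in addition that $\Sigma=\sigma^2H$ on $\Gamma$. Then (8) becomes

$$\dot y=-\frac{\sigma^2}4\nabla_\Gamma R(y),\qquad R(y)=\sum_{j=1}^d\int_0^{h_j(y)}\psi(h)\,dh,$$

where $h_1(y),\dots,h_d(y)$ are the eigenvalues of $H(y)$ and

$$\psi(h)=1+\frac{\chi(2sh)}n\sum_{k=2}^n\big(v_k(h)-1\big),\qquad v_k(h)=\frac{\beta_k^2(1-e^{-2sh})}{1-a_k(h)^2}.$$

The error in Theorem 3.4 is then $\tilde O(\sqrt\alpha)$ w.o.p. The weights $\psi_{\rm L}$ of LDSGD and $\psi_{\rm O}$ of OLDSGD have the following properties on their domains $0<h<S_*$.

1. $1/n<\psi_{\rm L}(h)<1$ and $\psi_{\rm L}(h)<\psi_{\rm O}(h)$.
2. $\psi_{\rm O}(h)>1$ whenever $e^{-sh}<(1-\lambda_2)/2$.
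3. If $\lambda_n=0$ has multiplicity $m$, then $\psi_{\rm O}(h)\sim m\,e^{sh}/(4nsh)$ as $sh\to\infty$.
4. If $\lambda_n<0$, then $\psi_{\rm O}$ has a simple pole at $S_*$. Hence $R$ has a logarithmic barrier, and the flow keeps $S$ bounded away from $S_*$.

**Remark 3.6.** Parallel SGD has $\psi\equiv1/n$, and a single agent has $\psi\equiv1$ [9]. LDSGD lies between these values for every graph and every $s$. OLDSGD can exceed both.

### 3.3 Long periods

Item 3 suggests that the top eigenvalue takes over when $s$ is large. We therefore consider the *logarithmic period*

$$\tau=\lceil\kappa\log(1/\alpha)/\alpha\rceil,\qquad\kappa>0. \tag{9}$$

We assume $\lambda_n=0$. This holds for exact averaging. On any connected graph it can be arranged by taking $W=I-\mathsf L/\lambda_{\max}(\mathsf L)$, where $\mathsf L$ is the graph Laplacian.

The damping per round is now only about $\alpha^{\kappa S}$, so Theorem 3.4 does not apply. The relative size of the quadratic terms can even exceed the damping. However, these terms are even in the disagreement, while the disagreement changes sign every round. This lets us remove them by a change of variables.

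**Theorem 3.7.** Let Assumptions 3.1–3.3 hold with $\lambda_n=0$, and use the period (9) with $\kappa S(y_0)<1/2$. Let $y:[0,T]\to\Gamma$ be a nonconstant solution of

$$\dot y=-\nabla_\Gamma S(y),\qquad y(0)=y_0. \tag{10}$$

Suppose that along this curve $S$ is a simple eigenvalue whose unit eigenvector $v$ satisfies $v^\top\Sigma v>0$. Fix $\underline S\in(S(y(T)),S(y_0))$. There is $\eta>0$ such that, w.o.p., the following hold for all $1\le t\le\alpha^{-2+\kappa\underline S}$.

1. Every OLDSGD iterate $x_i^t$ is within $O(\alpha^\eta)$ of the curve $y([0,T])$.
2. The OLDSGD average satisfies
$$S(\bar x^t)=\min\left\{S(y_0),\ \frac1{\alpha\tau}\log\frac1{\alpha^2t}\right\}+O\!\left(\frac1{\log(1/\alpha)}\right). \tag{11}$$
3. LDSGD with the same $\alpha$ and $\tau$, and any fixed mixing matrix satisfying Assumption 3.1, stays within $O(\alpha^\eta)$ of $y_0$.

Taking $\kappa S(y_0)$ close to $1/2$ and $\underline S$ close to $S(y_0)$ gives a constant decrease of sharpness in $\alpha^{-3/2-\eta}$ steps, for any prescribed $\eta>0$. A larger $\kappa$ cannot improve this exponent.

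**Proposition 3.8.** Let Assumptions 3.1–3.3 hold with $\lambda_n\ge0$, and use (9) with any $\kappa>0$. For every $\eta\in(0,1/2)$, w.o.p. all OLDSGD iterates with $t\le\alpha^{-3/2+\eta}$ are within $o(1)$ of $y_0$. In particular, (11) fails when $\kappa S(y_0)>1/2$.

**Remark 3.9.** Equation (10) is the flow tracked by full-batch SAM [17]. The bias of ordinary SGD depends on the noise covariance. In contrast, the curve (10) does not depend on the noise or the network, and the rate of descent in (11) does not depend on the objective either.

## 4 Examples

**Opposite directions.** Overlap changes the direction of the drift as well as its speed. Let $h_1(u)=2e^{u/2}$ and $h_2(u)=e^{-nu}$, and consider

$$F(u,p_1,p_2;\xi)=\frac12\sum_{j=1}^2\big(\sqrt{h_j(u)}\,p_j-\xi_j\big)^2,$$

with independent uniform labels $\xi_j\in\{-\sigma,\sigma\}$. On $\Gamma=\{p=0\}$ we have $H=\operatorname{diag}(0,h_1,h_2)$ and $\Sigma=\sigma^2H$. At $u=0$, the sharpness is $h_1$ and $R'(0)=\psi(2)-n\psi(1)$.

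For LDSGD, item 1 of Corollary 3.5 gives $R'(0)<0$. Its limit initially *increases* the sharpness, for every network and every $s$. For OLDSGD, items 3 and 4 give $R'(0)>0$ if $\lambda_n=0$ and $s$ is large, or if $\lambda_n<0$ and $S_*$ is slightly above $2$. Its limit then initially *decreases* the sharpness.

**Rings.** The GPT2 experiment in [1] uses a ring of eight agents and $\alpha=0.01$. With uniform weights $1/3$, this ring has $\lambda_n=-1/3$. For $\tau=10$, the barrier is at $S_*=10\log3\approx11$, far below the gradient descent stability limit $2/\alpha=200$. The barrier falls as $\tau$ grows. This offers a testable explanation for the reported gap, although our theorems make no claim about test error.

## 5 Conclusion

OLDSGD and LDSGD share an average update but have different implicit biases. Overlap gives a stronger regularizer under label noise. With long periods and a zero smallest mixing eigenvalue, it reproduces the path of SAM without additional gradients. Our results compare the methods at equal, small step sizes, with homogeneous data and initialization on the manifold. Heterogeneous data and the dynamics beyond the barrier remain open.

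## Appendix A: Theoretical Analysis of OLDSGD

### A.1 Notation

Put $\ell=\log(1/\alpha)$ and $\zeta(x;\xi)=\nabla F(x;\xi)-\nabla f(x)$. Fix a compact set $K\subset\Gamma$ containing $y_0$. Constants may depend on $K$. We treat three cases together, each with its own damping scale $\delta(y)$.

- **(A)** LDSGD with fixed $s$ or with (9), or OLDSGD with fixed $s$ and $S<S_*$ on $K$. Set $\delta\equiv1$.
- **(B)** OLDSGD with (9), $\lambda_n=0$ and $\kappa S<1/2$ on $K$. Set $\delta(y)=e^{-sS(y)}$.
- **(C)** OLDSGD with (9) and $\lambda_n\ge0$. Set $\delta\equiv\alpha^{1/2-\eta}$ with $\eta\in(0,1/2)$.

In every case $s$ is bounded below and $s=O(\ell)$. Let $\bar\lambda=\max\{\lambda_2,0\}$. For $y$ in a neighborhood of $K$ in $\Gamma$, $0\le h\le S(y)$ and $k\ge2$, equation (3) gives

$$-1\le a_k(h)\le\bar\lambda<1,\qquad |a_k(h)|\le1-c_0\delta(y). \tag{12}$$

Here $c_0>0$ in cases (A) and (B), and $c_0=0$ in case (C).

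Define $\epsilon=\sqrt{\alpha/\delta}$ and $\gamma=\sqrt\alpha/\delta$. Then $\gamma_*=\max_K\gamma$ is bounded by a positive power of $\alpha$, and

$$\sqrt\alpha\le\epsilon\le\gamma,\qquad \epsilon^2=\gamma\sqrt\alpha,\qquad\sqrt\alpha=\gamma\delta. \tag{13}$$

At the start of round $r$, let $\mathcal F_r$ be the history and set

$$Y_r=\Phi(\bar x^{r\tau}),\qquad \mu_r=\bar x^{r\tau}-Y_r,\qquad E_r=X^{r\tau}-\bar x^{r\tau}\mathbf 1^\top.$$

A subscript $r$ on a function of $y$ means evaluation at $Y_r$.

Let $o_2,\dots,o_n$ be orthonormal eigenvectors of $W$ for $\lambda_2,\dots,\lambda_n$. For a fixed mode $k$ we write $u_r=E_ro_k$, $A_r=a_k(H_r)$ and $\beta=\beta_k$, and we omit $k$ when it is clear.

Round $r$ is *admissible* if

$$Y_r\in K,\qquad\|E_r\|_F\le\ell^3\epsilon_r,\qquad\|\mu_r\|\le\ell^3\sqrt\alpha,$$

and every earlier round $j$ was admissible and satisfied the event $\mathcal G_j$ of Lemma A.2. Admissibility of round $r$ is $\mathcal F_r$-measurable.

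### A.2 Analysis

The first lemma lets us ignore crossings of Hessian eigenvalues.

**Lemma A.1 (spectral kernels).** Let $H,H'$ be symmetric with spectra in an interval $I$, and let $g$ be $L_g$-Lipschitz in each variable on $I^2$. The maps $M\mapsto g\circ M$ defined by $H$ and by $H'$ differ in norm by at most $2d^4L_g\|H-H'\|$.

*Proof.* Their difference is

$$\sum_{i,j,k,l}\big[g(h_i,h_j)-g(h'_k,h'_l)\big]\,\Pi_i\Pi'_k\otimes\Pi_j\Pi'_l.$$

Each term is bounded using $(h_i-h_k')\Pi_i\Pi'_k=\Pi_i(H-H')\Pi'_k$. ∎

We next expand one round. Count steps from its start, with $t=\tau$ denoting the value before mixing. Put $y=Y_r$, $H=H_r$, $z_i^t=x_i^t-y$, and

$$\nu_i^t=-\alpha\sum_{j<t}e^{-\alpha(t-1-j)H}\zeta(y;\xi_i^j),\qquad N_r^t=\sum_i(o_k)_i\nu_i^t,\qquad D_r=\frac1n\sum_iP_r\nu_i^\tau.$$

Write $N_r=N_r^\tau$. Given $\mathcal F_r$, these are sums of independent centered vectors of size $O(\alpha)$. Comparing sums with integrals gives

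$$
\operatorname{Cov}(N_r^t\mid\mathcal F_r)=\alpha\int_0^{\alpha t}e^{-\theta H}\Sigma_re^{-\theta H}\,d\theta+O(\alpha^2),\qquad
\operatorname{Cov}(D_r\mid\mathcal F_r)=\frac{\alpha s}nP_r\Sigma_rP_r. \tag{14}
$$

**Lemma A.2 (one round).** Suppose round $r$ is admissible. There is an event $\mathcal G_r$, holding w.o.p. given $\mathcal F_r$, on which, for all $i$ and $t\le\tau$,

$$\|\nu_i^t\|\le\ell^{3/2}\sqrt\alpha,\qquad z_i^t=e^{-\alpha tH}z_i^0+\nu_i^t+\tilde O(\epsilon_r^2), \tag{15}$$

$$Y_{r+1}-Y_r=D_r+\tilde O(\epsilon_r^2)=\tilde O(\sqrt\alpha),\qquad\|\mu_{r+1}\|\le\ell^3\sqrt\alpha, \tag{16}$$

$$u_{r+1}=A_ru_r+\beta N_r+Q(Y_r,E_r)+\tilde O(\epsilon_r\sqrt\alpha). \tag{17}$$

Here $Q(y,\cdot)$ is a deterministic homogeneous quadratic map. Its coefficients are $\tilde O(1)$ and are $\tilde O(1)$-Lipschitz in $y$.

*Proof.* Let $t_0$ be the first step with $\max_i\|z_i^t\|>\ell^4\epsilon_r$. For $t<t_0$, Taylor expansion gives

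$$
\begin{aligned}
z_i^{t+1}={}&e^{-\alpha H}z_i^t-\alpha\zeta(y;\xi_i^t)-\frac\alpha2\nabla^3f(y)[z_i^tz_i^{t\top}]\\
&-\alpha\big(\zeta(x_i^t;\xi_i^t)-\zeta(y;\xi_i^t)\big)+\tilde O(\alpha\epsilon_r^3).
\end{aligned}
$$

Unroll this recursion, using $\|e^{-\alpha H}\|\le1$. Since $\alpha^2\tau=O(\alpha\ell)$, Hoeffding's inequality gives the bound on $\nu_i^t$ w.o.p.

The noise differences, stopped at $t_0$, are martingale differences of size $\tilde O(\alpha\epsilon_r)$. By Azuma's inequality, their weighted sums are $\tilde O(\epsilon_r\sqrt\alpha)$ w.o.p., simultaneously for all $i,t$. Let $\mathcal G_r$ be the event that both bounds hold.

The quadratic terms sum to $\tilde O(\epsilon_r^2)$. This proves (15) up to and including $t_0\wedge\tau$. It also gives $\|z_i^t\|\le3\ell^3\epsilon_r$ there, so $t_0>\tau$.

Averaging (15) shows that the next average model is

$$y+e^{-sH}\mu_r+\frac1n\sum_i\nu_i^\tau+\tilde O(\epsilon_r^2).$$

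Since $\Phi(y+\mu_r)=y$, equation (4) gives $P_r\mu_r=\tilde O(\alpha)$. Linearizing $\Phi$ at $y$ now proves the first part of (16). It also gives

$$\|\mu_{r+1}\|\le e^{-sh_{\min}}\|\mu_r\|+2\ell^{3/2}\sqrt\alpha\le\ell^3\sqrt\alpha,$$

where $h_{\min}>0$ is the smallest nonzero Hessian eigenvalue on $K$.

Finally, let $e_i$ be column $i$ of $E_r$. By (15), $z_i^t=e^{-\alpha tH}e_i+\tilde O(\sqrt\alpha)$. Substituting this into the quadratic terms changes their sum by $\tilde O(\epsilon_r\sqrt\alpha)$. Applying (1) and multiplying by $o_k$ gives (17), with

$$Q(y,E)=-\frac{\alpha\beta}2\sum_i(o_k)_i\sum_{t<\tau}e^{-\alpha(\tau-1-t)H}\,\nabla^3f(y)\big[e^{-\alpha tH}e_ie_i^\top e^{-\alpha tH}\big].$$

Each exponential has norm at most one and is $O(s)$-Lipschitz in $y$, which proves the claims about $Q$. ∎

The term $Q$ has size $\epsilon^2$ and may exceed the damping $\delta\epsilon$. The next lemma removes it by a normal-form change of variables.

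**Lemma A.3 (consensus error, part 1).** Define

$$p_r=(I-A_r)^{-1}Q(Y_r,E_r),\qquad\tilde u_r=u_r-p_r.$$

If round $r$ is admissible and $\mathcal G_r$ holds, then $p_r=\tilde O(\epsilon_r^2)$ and

$$\tilde u_{r+1}=A_r\tilde u_r+\beta N_r+\tilde O(\epsilon_r\sqrt\alpha). \tag{18}$$

*Proof.* We first show that

$$E_{r+1}+E_r=\tilde O(\sqrt\alpha). \tag{19}$$

Let $j=\min\{r,\lceil\delta_r^{-1/2}\rceil\}$. By (16), $Y$ moves by $\tilde O(j\sqrt\alpha)=\tilde O(\epsilon_r)$ during the preceding $j$ rounds. Both $\log\delta$ and $a_k(H)$ are $O(s)$-Lipschitz. Hence, for $1\le i\le j$,

$$\epsilon_{r-i}\le2\epsilon_r,\qquad A_{r-i}-A_r=\tilde O(\epsilon_r).$$

Since $\epsilon_r^2\le\sqrt\alpha$, equation (17) yields $u_{r-i+1}=A_ru_{r-i}+\tilde O(\sqrt\alpha)$ for $0\le i\le j$.

For $a\in[-1,\bar\lambda]$ we have $|(1+a)a^i|\le C/(i+1)$. Unrolling therefore gives

$$\|(I+A_r)u_r\|\le\frac{C\|u_{r-j}\|}{j+1}+\tilde O(\sqrt\alpha)\sum_{i<j}\frac1{i+1}.$$

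The first term vanishes if $j=r$, because $u_0=0$. Otherwise it is $\tilde O(\epsilon_r\sqrt{\delta_r})=\tilde O(\sqrt\alpha)$. Since $u_{r+1}+u_r=(I+A_r)u_r+\tilde O(\sqrt\alpha)$ for every mode, (19) follows.

By (12), $(I-a_k(H))^{-1}$ is bounded and $O(s)$-Lipschitz. This gives the bound on $p_r$. Moreover, $Q(y,-E)=Q(y,E)$, so (16) and (19) give $p_{r+1}-p_r=\tilde O(\epsilon_r\sqrt\alpha)$. Substituting $Q=(I-A_r)p_r$ into (17) yields

$$\tilde u_{r+1}=A_r\tilde u_r+\beta N_r+(p_r-p_{r+1})+\tilde O(\epsilon_r\sqrt\alpha),$$

which is (18). ∎

**Lemma A.4 (consensus error, part 2).** In cases (A) and (B), w.o.p. every round $r\le\alpha^{-2}$ before $Y$ first leaves $K$ is admissible. In case (C), the same holds for $r\le1/\delta$.

*Proof.* Fix a mode and let $V_r=\|\tilde u_r\|^2/(\ell^3\epsilon_r^2)$. Suppose round $r$ is admissible and $\mathcal G_r$ holds. By (16), $\epsilon_r^2/\epsilon_{r+1}^2=1+\tilde O(\sqrt\alpha)$. By (13), any term $\tilde O(\sqrt\alpha)$ is $o(\delta_r)$.

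Square (18), and use (12) and $\|N_r\|^2\le n\ell^3\alpha$, to obtain

$$V_{r+1}\le(1-c_0\delta_r)V_r+C\delta_r+\frac{2\beta\langle A_r\tilde u_r,N_r\rangle}{\ell^3\epsilon_r^2}.$$

Hoeffding's lemma gives $\mathbb E[e^{\langle w,N_r\rangle}\mid\mathcal F_r]\le e^{C\alpha s\|w\|^2}$ for every $\mathcal F_r$-measurable $w$. Thus, on admissible rounds,

$$\mathbb E\big[e^{V_{r+1}}\mathbf 1_{\mathcal G_r}\mid\mathcal F_r\big]\le e^{V_r}\exp\Big(\delta_r\big[C-(c_0-C\ell^{-2})V_r\big]\Big).$$

If $c_0>0$, the bracket is negative once $V_r$ exceeds a constant, so the right side is at most $e^{V_r}+C'$. In case (C), admissibility gives $V_r=O(\ell^3)$, so the right side is at most $e^{V_r}e^{C'\ell\delta}$.

In both situations, iteration over the stated horizon gives

$$\mathbb E\big[e^{V_{r+1}};\ \text{round }r\text{ admissible},\ \mathcal G_r\big]\le\alpha^{-C''}.$$

By Markov's inequality and a union bound, w.o.p. $V_{r+1}\le\ell^2$ after every such round and for every mode. Then $\|E_{r+1}\|_F=O(\ell^{5/2}\epsilon_{r+1})<\ell^3\epsilon_{r+1}$. Lemma A.2 supplies the remaining conditions for admissibility. ∎

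We can now average the disagreement, using the perturbed test function method [22]. Define the clock $\Theta_r=\sum_{j<r}\epsilon_j^2$.

**Lemma A.5 (motion along the manifold).** Fix $T_0>0$. In cases (A) and (B), w.o.p.,

$$Y_r=y_0+\alpha s\sum_{j<r}b(Y_j)+\sum_{j<r}D_j+\tilde O(\gamma_*) \tag{20}$$

for all $r$ with $\Theta_r\le T_0$, up to and including the first exit of $Y$ from $K$.

*Proof.* Call a term of an admissible round *negligible* if it is a sum of terms of the following two kinds:

- a term that is $\tilde O(\gamma_r\epsilon_r^2)$ on $\mathcal G_r$;
- a term that is centered given $\mathcal F_r$, is always at most $\alpha^{-C}$ in norm, and is $\tilde O(\gamma_r\epsilon_r)$ w.o.p. given $\mathcal F_r$.

While $\Theta_r\le T_0$, negligible terms sum to $\tilde O(\gamma_*)$ w.o.p. This is immediate for the first kind. For the second kind, truncate and recenter, which w.o.p. changes the sum by less than any power of $\alpha$. Then apply Azuma's inequality with predictable bounds whose squares sum to $\tilde O(\gamma_*^2)$. We write $\simeq$ for equality up to negligible terms.

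*Step 1: expansion.* Let $\bar\zeta^t=\frac1n\sum_i\zeta(y;\xi_i^t)$. By (2), (4), (5) and (15),

$$
\begin{aligned}
\Phi(\bar x^{t+1})-\Phi(\bar x^t)={}&-\frac\alpha2P_r\nabla^3f(y)[C^t]-\frac\alpha n\partial\Phi(\bar x^t)\sum_i\zeta(x_i^t;\xi_i^t)\\
&+\frac{\alpha^2}2\partial^2\Phi(y)[\bar\zeta^t\bar\zeta^{t\top}]+\tilde O(\alpha\epsilon_r^3).
\end{aligned}
$$

Sum over $t<\tau$. The remainders are negligible because $\epsilon_r\le\gamma_r$. The second terms sum to $D_r$ plus a martingale sum of size $\tilde O(\epsilon_r\sqrt\alpha)$, stopped at $t_0$ as in Lemma A.2. The third terms sum to $\frac{\alpha s}{2n}\partial^2\Phi(y)[\Sigma_r]$ plus a centered term of size $\tilde O(\alpha)$. Both fluctuations are negligible.

For the first terms, (15) gives

$$C^t=\frac1n\sum_{k\ge2}\big(e^{-\alpha tH}u_r+N_r^t\big)\big(e^{-\alpha tH}u_r+N_r^t\big)^\top+\tilde O(\epsilon_r^3).$$

The cross terms and the fluctuations of $N_r^tN_r^{t\top}$ are centered and $\tilde O(\epsilon_r\sqrt\alpha)$. With $z=s(h+h')$, equation (14) therefore gives

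$$\alpha\sum_{t<\tau}C^t\simeq\frac1n\sum_{k\ge2}\left[s\chi(z)\circ(u_ru_r^\top)+\alpha s^2\,\frac{1-\chi(z)}z\circ\Sigma_r\right].$$

Define

$$M_r=\tilde u_r\tilde u_r^\top,\qquad U=\frac{\beta^2s\chi(z)}{1-a_k(h)a_k(h')}\circ\Sigma,\qquad\mathcal B[M]=-\frac s{2n}P\nabla^3f[\chi(z)\circ M].$$

Since $u_ru_r^\top-M_r=\tilde O(\epsilon_r^3)$, comparison with (6) and (7) yields

$$Y_{r+1}-Y_r\simeq\alpha s\,b(Y_r)+D_r+\sum_{k\ge2}\mathcal B_r[M_r-\alpha U_r]. \tag{21}$$

*Step 2: the corrector.* Let $\mathcal L_r[M]=M-A_rMA_r$. By (14),

$$\beta^2\operatorname{Cov}(N_r\mid\mathcal F_r)=\alpha\mathcal L_r[U_r]+O(\alpha^2).$$

Taking the outer product of (18) with itself gives

$$\mathcal L_r[M_r-\alpha U_r]=M_r-M_{r+1}+\Delta_r+\tilde O(\epsilon_r^2\sqrt\alpha), \tag{22}$$

where

$$\Delta_r=\beta\big(A_r\tilde u_rN_r^\top+N_r\tilde u_r^\top A_r\big)+\beta^2\big(N_rN_r^\top-\operatorname{Cov}(N_r\mid\mathcal F_r)\big)$$

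is centered and $\tilde O(\epsilon_r\sqrt\alpha)$ w.o.p.

The inverse of $\mathcal L_r$ has kernel $g=1/(1-a_k(h)a_k(h'))$. We claim that $g=O(1/\delta)$ and that its first derivatives are $O(s/\delta)$. Unless we are in case (B) with $\lambda_k=0$, the denominator is bounded away from zero and the claim is clear. In that remaining case, put $q=e^{-sh}$ and $q'=e^{-sh'}$. Then

$$1/g=q+q'-qq'\ge\max\{q,q'\}\ge\delta,\qquad|\partial_hg|=sq(1-q')g^2\le sg,$$

which proves the claim.

Set $\mathcal V_r=\mathcal B_r\mathcal L_r^{-1}$. Lemma A.1, (16) and $\delta_{r+1}/\delta_r=1+o(1)$ give

$$\|\mathcal V_r\|=\tilde O(1/\delta_r),\qquad\|\mathcal V_{r+1}-\mathcal V_r\|=\tilde O(\gamma_r).$$

Applying $\mathcal V_r$ to (22), and using $\sqrt\alpha/\delta_r=\gamma_r$, we obtain

$$\mathcal B_r[M_r-\alpha U_r]\simeq\mathcal V_r[M_r]-\mathcal V_{r+1}[M_{r+1}].$$

The right side telescopes, leaving a boundary term $\tilde O(\epsilon^2/\delta)=\tilde O(\gamma_*^2)$. Summing (21) and using Lemma A.4 proves (20). ∎

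The main results now follow.

**Proof of Theorem 3.4.** Apply case (A) on a compact neighborhood $K_1$ of $K$ in $\Gamma\cap\{S<S_*\}$. Here $\gamma_*=\sqrt\alpha$ and $\Theta_r=\alpha r$.

The drift $b$ is Lipschitz on $K_1$ by Lemma A.1. So is $P\Sigma^{1/2}$, because the square root of a positive semidefinite $C^2$ matrix function is locally Lipschitz. Extend both to bounded Lipschitz functions on $\mathbb R^d$.

Let $Z_r=y_0+\sum_{j<r}(\alpha s\,b(Y_j)+D_j)$ until the first inadmissible round. From there, continue $Z$ by the Euler–Maruyama scheme for the extended equation, with step $\alpha s$. Up to the switch, $Z_r-Y_r=\tilde O(\sqrt\alpha)$ w.o.p. by Lemmas A.4 and A.5.

We use the diffusion approximation theorem [23, Theorem 7.4.1]. It gives convergence in law to a well-posed diffusion under two conditions:

- the largest jumps of the process and of its cumulative conditional drift vanish in $L^2$, and those of its cumulative conditional covariance vanish in $L^1$;
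- the cumulative drift and covariance differ from the integrals of the limiting coefficients along the process by $o(1)$ in probability, uniformly on bounded time intervals.

On the time scale $\theta=\alpha sr$, the first condition holds because the conditional means and covariances are $O(\alpha)$ and the centered increments are sub-Gaussian at scale $\sqrt\alpha$. The second follows from (14) and the bound on $Z_r-Y_r$.

By Skorokhod representation, we may couple so that $Z$ converges uniformly to $y$ on $[0,T]$ in probability. Before $\theta_K$, the process $Y$ then stays in $K_1$ with probability tending to one, so no switch occurs. Finally, (15) places every iterate of round $r$ within $\tilde O(\sqrt\alpha)$ of $Y_r$. ∎

**Proof of Corollary 3.5.** Take the Laplacian of $\partial\Phi\,\nabla f=0$ at a point of $\Gamma$. This gives $2\partial^2\Phi[H]+P\nabla^3f[I]=0$. Also, (6) gives $\psi(h)=1/n+2h\,\omega(h,h)$. Hence

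$$b=-\frac{\sigma^2}4P\nabla^3f[\psi(H)]=-\frac{\sigma^2}4\nabla_\Gamma R.$$

Since $P\Sigma=0$, we have $D_r=0$ almost surely. Lemma A.5 and the discrete Grönwall inequality give the error $\tilde O(\sqrt\alpha)$.

For the four properties, put $q=e^{-sh}$ and $\lambda=\lambda_k$. Then

$$v_k^{\rm L}=\frac{\lambda^2(1-q^2)}{1-\lambda^2q^2}\in[0,1),\qquad v_k^{\rm O}=\frac{1-q^2}{(\lambda+q)(2-\lambda-q)}.$$

As $0<\chi(2sh)<1$, the bounds on $\psi_{\rm L}$ follow. If $\lambda=0$, then $v_k^{\rm O}>0=v_k^{\rm L}$. Otherwise, $v_k^{\rm O}>v_k^{\rm L}$ is equivalent to $q^2-(q+\lambda-1)^2<\lambda^{-2}-1$. This holds because

$$q^2-(q+\lambda-1)^2=(1-\lambda)(2q-1+\lambda)\le1-\lambda^2<\lambda^{-2}-1.$$

This proves item 1.

If $q<(1-\lambda_2)/2$, then $q+\lambda-1<-q$ for every mode, so every $v_k^{\rm O}$ exceeds one. This proves item 2.

Item 3 and the pole in item 4 come from the factor $\lambda+q$ in the denominator. Finally, $R\ge\int_0^S\psi_{\rm O}$ and $R$ does not increase along the flow, so $S$ stays bounded away from $S_*$. ∎

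**Proof of Theorem 3.7.** Choose a compact neighborhood $K$ of the curve in $\Gamma$ on which $S$ is simple, $v^\top\Sigma v>0$ and $\kappa S<1/2$. Case (B) applies. Below, $\eta$ denotes a positive constant that may decrease from line to line.

*Step 1: the drift.* Let $m$ be the multiplicity of the eigenvalue $0$ of $W$. For these $m$ modes,

$$1-a_k(S)^2=2\delta-\delta^2,\qquad\chi(2sS)=\frac{1-\delta^2}{2sS}.$$

For any other pair of Hessian eigenvalues, $1-a_k(h)a_k(h')\ge\delta e^{sg_0}$, where $g_0>0$ is the smallest top eigengap on $K$. All remaining terms of (6) and (7) are $\tilde O(1)$.

Both $\delta$ and $e^{-sg_0}$ are $O(\alpha^\eta)$, and $P\nabla^3f[vv^\top]=\nabla_\Gamma S$. Therefore

$$\alpha s\,b=-\epsilon^2\big(w\,\nabla_\Gamma S+O(\alpha^\eta)\big),\qquad w=\frac{m\,v^\top\Sigma v}{16nS^2}>0.$$

*Step 2: the path.* Let $\tilde y:[0,\tilde T]\to\Gamma$ be the reparametrization of (10) that solves $\dot{\tilde y}=-w\nabla_\Gamma S$. While $\Theta_r\le\tilde T$, we have $\alpha r\le\tilde T\max_K\delta$. The sub-Gaussian bound on $D_j$ then gives $\sum_{j<r}D_j=O(\alpha^\eta)$ w.o.p.

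Thus (20) is an Euler scheme for $\tilde y$, with steps $\epsilon_j^2\le\sqrt\alpha$ and cumulative error $O(\alpha^\eta)$. Its vector field is Lipschitz and independent of $\alpha$. By Grönwall's inequality,

$$Y_r=\tilde y(\Theta_r)+O(\alpha^\eta)\qquad\text{while }\Theta_r\le\tilde T. \tag{23}$$

In particular, $Y$ does not leave $K$ during this time. By (15), estimate (23) also holds for every iterate in round $r$.

*Step 3: the clock.* By (23) and $s=O(\ell)$,

$$\alpha r=\sum_{j<r}\delta_j\epsilon_j^2=(1+o(1))\int_0^{\Theta_r}e^{-sS(\tilde y(\theta))}\,d\theta.$$

The curve is nonconstant, so by uniqueness $\nabla_\Gamma S$ never vanishes on it. Hence $-\frac d{d\theta}S(\tilde y)=w\|\nabla_\Gamma S\|^2$ lies between two positive constants. Changing variables in the integral gives

$$\alpha^2r\tau=s\alpha r\asymp e^{-sS(\tilde y(\Theta_r))}-e^{-sS(y_0)}. \tag{24}$$

At the last round with $\Theta_r\le\tilde T$, the right side has order $\alpha^{\kappa S(y(T))}$, which is much larger than $\alpha^{\kappa\underline S}$. So (23) covers the entire stated horizon, and item 1 follows.

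Within one round, $\alpha^2t$ changes by at most $\alpha s=o(e^{-sS(y_0)})$. Combining this with (23) and (24) gives

$$e^{-sS(\bar x^t)}\asymp e^{-sS(y_0)}+\alpha^2t.$$

Taking logarithms proves (11).

*Step 4: LDSGD.* Use case (A). Here $b=\tilde O(1)$, and $\alpha sr\le\alpha^{\kappa\underline S}$ on the stated horizon. Equation (20) gives

$$Y_r-y_0=\tilde O\big(\alpha^{\kappa\underline S/2}+\sqrt\alpha\big)$$

w.o.p. In particular, $Y$ stays in $K$, and (15) proves item 3. ∎

**Proof of Proposition 3.8.** Use case (C), with $K$ a compact neighborhood of $y_0$ in $\Gamma$. The stated horizon involves only rounds $r\le1/\delta$. By Lemma A.4 and (16), w.o.p. and until $Y$ leaves $K$,

$$\|Y_r-y_0\|\le\Big\|\sum_{j<r}D_j\Big\|+\tilde O(r\epsilon^2)=\tilde O\big(\sqrt{\alpha/\delta}+\alpha/\delta^2\big)=\tilde O\big(\alpha^{1/4}+\alpha^{2\eta}\big).$$

Hence $Y$ does not leave $K$, and (15) transfers the bound to all iterates.

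If $\kappa S(y_0)>1/2$, choose $\eta$ with $1/2+\eta<\kappa S(y_0)$. At $t=\lfloor\alpha^{-3/2+\eta}\rfloor$, formula (11) would give the limiting sharpness $(1/2+\eta)/\kappa<S(y_0)$, whereas the true limit is $S(y_0)$. ∎
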